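# GENERIC FAILURE OF EQUILIBRIUM EXISTENCE IN MULTIPERIOD LINEAR-QUADRATIC GAMES WITH BOUNDED DECISIONS AND MANY STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Almost every finite-horizon linear-quadratic game without constraints has a feedback equilibrium. This paper proves that upper and lower bounds on the decisions reverse that conclusion when the state dimension $n$ is large enough. Suppose that $\alpha\ge2$ agents together make $m$ scalar decisions per period. The following statements hold for every choice of nondegenerate bounds and for all system and positive definite cost matrices outside the zero set of a nonzero polynomial. With at least three periods and $n\ge2\alpha+3$, an open set of initial states admits no pure subgame perfect equilibrium. With at least four periods and $n\ge7m$, there is no feedback equilibrium on the whole state space, pure or mixed. With at least five periods, at least three agents, and $n\ge9m$, some initial state admits no subgame perfect equilibrium even in mixed, history-dependent strategies. In these dimensions, therefore, no condition satisfied by an open set of matrices can guarantee existence at all states.

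Keywords: Games/group decisions, Noncooperative: existence of subgame perfect and feedback equilibria

Programming, Quadratic: constrained dynamic games

---

Dynamic models of markets and of interacting control systems often combine linear dynamics, quadratic utilities, and decisions restricted by non-negativity and capacity. If the restrictions are removed, a feedback equilibrium is obtained from coupled Riccati equations (Başar and Olsder, 1999). If there is only one agent, the problem is a convex quadratic program with a piecewise affine solution (Bemporad et al., 2002). It is natural to expect a comparable theory for several agents with restricted decisions.

Macal and Hurter (1992) proposed such a theory for the subgame perfect equilibrium (SPE). For two agents and two periods, they divide the feasible region into convex facets, show that each nonempty facet contains an equilibrium relative to that facet, and search these candidates for an SPE. They allow that the search may fail, and they propose the method for arbitrary numbers of agents and periods. Later work treats a class with specially structured constraints (Reddy and Zaccour, 2017), piecewise quadratic backward recursion (Di and Lamperski, 2020), and the computation of local feedback equilibria (Laine et al., 2023). All of these approaches raise the question of when the general problem has a solution.

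Particular games without a solution are known. Two-stage problems may have no pure equilibrium (Pang and Fukushima, 2005). Strategies that depend only on the state may leave an earlier agent without a best decision (Peleg and Yaari, 1973). Harris, Reny, and Robson (1995) constructed a continuous four-player game with no SPE in mixed strategies, and Luttmer and Mariotti (2003) gave an example with perfect information and a chance move. Existence is restored by public randomization (Harris et al., 1995) or by atomless shocks (He and Sun, 2015). These results leave open the possibility that deterministic linear-quadratic models are well behaved after a small perturbation of their matrices, or when the agents interact weakly.

This paper rules out that possibility when the state dimension and the horizon exceed explicit bounds. For almost all matrices there is no feedback equilibrium, and with three or more agents there is a state from which no SPE of any kind exists. We know of no earlier result that establishes these failures for almost every member of a standard class of games. The obstructions have precedents. The unattained supremum is that of Peleg and Yaari, the missing public lottery is that of Harris, Reny, and Robson, and a nonconvex payoff set created by two successive movers also appears in the example of Luttmer and Mariotti. The contribution here is to produce these obstructions by choosing only the state, inside a game whose matrices are given and have no special structure.

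Section 1 formulates the problem and puts its final periods into a normal form. Section 2 states the main theorem and develops the tools for its proof. Section 3 constructs the states at which equilibrium fails, and Section 4 reviews the assumptions.

## 1 EQUILIBRIUM FORMULATION

This section defines the game and shows that the state controls the linear terms of the utilities.

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $\alpha\ge2$, $\tau$ | numbers of agents and periods |
| $s_t\in\mathbf R^n$ | state at the start of period $t$ |
| $X_i$ | box of agent $i$, a product of one or more compact intervals of positive length |
| $x_{it}\in X_i$ | decision of agent $i$ in period $t$ |
| $x_t\in\mathbf R^m$ | the vector $(x_{1t},\dots,x_{\alpha t})$, so that $m\ge\alpha$ |
| $A$, $B$ | system matrices, with $B_k$ the $k$th column of $B$ |
| $Q_i$, $R_i$ | symmetric positive definite cost matrices |
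| $\beta_i>0$ | fixed discount factor |

### 1.2 General Formulation

The dynamics and utilities are

$$s_{t+1}=As_t+Bx_t,\qquad U_i=-\sum_{t=1}^{\tau}\beta_i^t\left(s_{t+1}'Q_is_{t+1}+x_{it}'R_ix_{it}\right).\tag{1}$$

In each period the agents observe all past decisions and then move simultaneously.

**Definition 1:** A (mixed) *strategy* of agent $i$ is a Borel map from histories to probability distributions on $X_i$. Agents randomize independently. A *pure* profile assigns decisions to histories, and need not be measurable. A profile is an *$\varepsilon$-SPE from $s_1$* if, after every history, no agent can gain more than $\varepsilon$ by changing its strategy. An *SPE* is a $0$-SPE. □

**Definition 2:** A *feedback equilibrium* is a profile, pure or mixed, that depends only on $(t,s_t)$ and induces an SPE from every period and every state in $\mathbf R^n$. □

We repeatedly use the following consequence of Definition 1. In an SPE, after every history, each agent's current decision almost surely maximizes its expected utility, given the rivals' distributions and the continuation. In particular, *a maximizing decision must exist*.

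**Definition 3:** A property holds *generically* if there is a nonzero polynomial in the entries of $(A,B,Q_i,R_i)$ such that the property holds wherever the polynomial does not vanish. □

A generic property thus holds on an open dense set of full Lebesgue measure.

For comparison, suppose that the bounds are removed. The Riccati recursion gives a feedback equilibrium provided that one matrix per period is invertible (Başar and Olsder, 1999, Corollary 6.1). The determinants of these matrices are rational in the data and nonzero at $B=0$. For each horizon, the unconstrained game therefore has a feedback equilibrium generically.

### 1.3 The Final Periods

Fix $L\in\{3,4,5\}$. Consider the last $L$ periods, renumbered $1,\dots,L$, starting from a state $s$. Let $w$ be the vector of their $Lm$ scalar decisions, which we call *coordinates*.

Up to a positive factor and a constant, $U_i$ is the sum of a quadratic form in $w$ and a linear term $\sum_j\lambda_{ij}(s)w_j$. The form does not depend on $s$. It is concave, and strictly concave along every line on which a coordinate of agent $i$ varies. If $w_j$ is component $k$ of $x_t$, then

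$$\lambda_{ij}(s)=-2\sum_{p=t}^{L}\beta_i^p\,(A^{p-t}B_k)'Q_iA^ps.\tag{2}$$

**Lemma 4:** *For any set $I$ of at most $n$ pairs $(i,j)$, the linear functions $\lambda_{ij}$, $(i,j)\in I$, are generically independent.*

**Proof:** The minors of their coefficient matrix are polynomials in the data. It suffices to exhibit independence at one point, where $Q_i$ may be only semidefinite.

Give the agents disjoint blocks of state variables, with one variable for each of the agent's pairs in $I$. Let $Q_i$ be the projection on block $i$, and let $A=\operatorname{diag}(\nu_1,\dots,\nu_n)$. Then (2) involves only block $i$, and its coefficient on variable $q$ of that block is

$$-2B_{qk}\sum_{p=t}^L\beta_i^p\nu_q^{2p-t}.$$

The sum has lowest degree $t$ in $\nu_q$. For distinct $(k,t)$, these expressions are therefore linearly independent functions of $\nu_q$ and row $q$ of $B$. Finitely many independent functions have a nonsingular evaluation matrix at suitable points. Choose such points separately in each block. □

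**Assumption 5:** *$A$ is invertible, $[B,AB,\dots,A^{n-1}B]$ has rank $n$, and $B_1'Q_1A^pB_k\ne0$ for $1\le p\le4$ and $1\le k\le m$.* □

Each requirement holds generically, and Assumption 5 is in force from now on.

### 1.4 Normal Form

Each construction designates a few coordinates as *active* and the rest as *idle*. The only active coordinates in the last two periods are $c$, the first coordinate of agent 2 in period $L-1$, and $z$, the first coordinate of agent 1 in period $L$.

By Assumption 5, $\partial^2U_1/\partial z\,\partial w_j\neq0$ for every coordinate $w_j$ before period $L$. Rescale these coordinates, reversing signs where necessary, so that

$$\frac{\partial^2U_1}{\partial z\,\partial w_j}=-\frac{\partial^2U_1}{\partial z^2}=:\rho>0.\tag{3}$$

Next multiply all coordinates by a common factor, which preserves the equality in (3), so that each range has length $\gamma_j\ge100$. Finally, translate the ranges as follows:

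- The coordinate $z$ has range $[0,\gamma_z]$.
- Every other active coordinate has range $[-\gamma_j,0]$. We write $\bar w_j=1+w_j/\gamma_j\in[0,1]$.
- An idle coordinate is either *high*, with range $[-\gamma_j,0]$, or *low*, with range $[0,\gamma_j]$.

These changes multiply the coefficients $\lambda_{ij}$ by nonzero numbers and add constants to them.

Fix $u_0\in\{2,3\}$. The *level* $u$ of a history ending before period $L$ is $u_0$ plus the sum of its coordinates. Let $g_i$ be the quadratic form of $U_i$ in the new coordinates, with the term $\rho u_0z$ added when $i=1$.

**Definition 6:** Let $\delta_i>0$, and let $\ell_i$ be affine functions of the active coordinates. Assume that $\ell_1$ does not involve $z$, and that $\ell_2$ is $z-\bar c$ plus a function of earlier coordinates. States $s(P)$, $P\ge1$, realize the *normal form* if at these states

$$\delta_iU_i=F_i-\sum_{j\text{ idle, owned by }i}P_j|w_j|+E_i,\qquad F_i=\ell_i+\delta_ig_i.\tag{4}$$

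Here $P_j\ge P$, and $E_i$ is affine in the rivals' idle coordinates and the rivals' first-period coordinates. The numbers $P_j$ and the slopes of $E_i$ must be $O(P)$. □

The function $F_i$, called the *net utility*, does not depend on $P$.

**Lemma 7:** *Let there be $k_1$ active coordinates in period 1 and $k$ in later periods. Generically, for all $\delta_i$ and $\ell_i$ as above, the normal form is realized*

*(i) for every assignment of high and low, if $n\ge Lm+k(\alpha-1)$;*

*(ii) for some assignment of high and low, if $n\ge k_1+k\alpha+1$.*

**Proof:** For (i), prescribe the $Lm$ coefficients of the agents on their own coordinates, with $P_j=P$. Also prescribe their $k(\alpha-1)$ coefficients on the rivals' active coordinates after period 1. By Lemma 4 these equations have a solution $s(P)$ that is affine in $P$. The remaining coefficients form $E_i$ and are $O(P)$.

For (ii), let $I$ index the $k_1+k\alpha$ prescribed coefficients on active coordinates. By Lemma 4, generically, these are independent, and the coefficient of an owner on an idle coordinate is never in their span. Hence there is a direction $v\in\mathbf R^n$ that leaves the coefficients in $I$ fixed and changes every such idle coefficient. Call an idle coordinate high if its coefficient increases along $v$, and low otherwise. Choose $s_0$ to match the coefficients in $I$, and put $s(P)=s_0+CPv$ with $C$ large. □

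## 2 NONEXISTENCE OF EQUILIBRIUM SOLUTIONS

The main result is the following theorem.

**Theorem 8:** *Generically, the game (1) has the following properties. The exceptional set does not depend on the boxes or on $\tau$.*

*(a) If $\tau\ge3$ and $n\ge2\alpha+3$, there are $\varepsilon>0$ and a nonempty open set of initial states from which no pure $\varepsilon$-SPE exists.*

*(b) If $\tau\ge4$ and $n\ge4m+3(\alpha-1)$, there is no feedback equilibrium, pure or mixed.*

*(c) If $\alpha\ge3$, $\tau\ge5$, and $n\ge5m+4(\alpha-1)$, there is an initial state from which no SPE exists, pure or mixed. If also $\tau\ge n+5$, there is a nonempty open set of such states.* □

The proof has three stages:

1. Show that large penalties hold the idle coordinates near zero and, under a sign condition, exactly at zero.
2. Show that the last two periods act as a switch operated by the level.
3. Place one, two, or three periods before the switch to obtain (a), (b), and (c), respectively.

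We take $\delta_i=\delta$ for all agents, except that $\delta_3=\omega$ in Section 3.3. The parameters are chosen in order: $\omega$ small, then $\delta$ small relative to $\omega$, then $P$ large. The notation $f\approx f_0$ means that $f-f_0$ and its first two derivatives are $O(\delta)$, uniformly on the bounded domain in question. For numbers it means a difference of $O(\delta)$.

### 2.1 Idle Coordinates

Fix an SPE of the normal form, or of one of its subgames. Let $V_i(w)$ be the expected net utility after a history $w$.

**Lemma 9:** *There is a constant $C$, independent of $P$ and of the SPE, such that after every history the idle coordinates chosen have absolute value at most $C/P$ almost surely.*

**Proof:** Use backward induction on the period. In (4), $F_i$ is bounded independently of $P$. By the induction hypothesis, later idle coordinates contribute $O(1)$ to the penalty and to $E_i$, whatever the current decisions are. The remaining terms of $E_i$ are not affected by the current decision of agent $i$. Thus its expected utility is a constant, minus its current penalty, plus $O(1)$. A zero penalty is available, so an optimal decision has penalty $O(1)$. □

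Call a history *regular* if each of its idle coordinates has absolute value at most $1/(500m)$. For large $P$, equilibrium play after a regular history remains regular. The level of a regular history is at most $u_0+0.01\le3.01$.

Smallness is not sufficient for our purposes, because an arbitrarily small idle decision could carry the game across a discontinuity of $V_i$. The next condition ensures that such a crossing does not benefit its owner.

**Definition 10:** The function $V_i$ is *favorable* on the regular histories through period $t$ if it is Lipschitz there, or if there are a function $\chi\approx u$, a constant $\chi_0$, and Lipschitz functions $V^-,V^+$ such that:

- $V_i=V^-$ where $\chi<\chi_0$, $V_i=V^+$ where $\chi>\chi_0$, and $V_i$ lies between $V^-$ and $V^+$ where $\chi=\chi_0$;
- either the idle coordinates of agent $i$ are all high and $V^+\ge V^-$ on $\chi=\chi_0$, or they are all low and $V^+\le V^-$ on $\chi=\chi_0$.

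The Lipschitz constants must be independent of $P$. We call $V^+-V^-$ on the surface $\chi=\chi_0$ the *jump*. □

**Lemma 11:** *Suppose that later idle coordinates vanish almost surely after every regular history through period $t$, and that $V_i$ is favorable on these histories. For large $P$, the period-$t$ idle coordinates of agent $i$ vanish almost surely after every regular history through period $t-1$.*

**Proof:** By Lemma 9 we need consider only current decisions that keep the history regular. Move the current idle coordinates of agent $i$ along a segment to zero, holding everything else fixed. In the discontinuous case, $\chi$ is strictly monotone on the segment, and any jump is passed in the direction that benefits agent $i$. In either case $V_i$ falls by at most $\Lambda$ times the $\ell^1$ length of the segment, with $\Lambda$ independent of $P$. The penalty falls by at least $P$ times that length. For $P>\Lambda$, a nonzero move is a strict improvement against almost every decision of the rivals. □

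Idle coordinates that have been shown to vanish are omitted from the notation.

### 2.2 The Switch

After a history through period $L-2$ with level $u$, define two outcomes:

$$\textit{off}:\ c=-\gamma_c,\ z=0;\qquad\qquad \textit{on}:\ c=0,\ z=u.$$

Let $F_i^{\rm off}$ and $F_i^{\rm on}$ be the polynomials obtained by substituting these values in $F_i$, and put

$$\theta=1+F_2^{\rm on}-F_2^{\rm off}\approx u.$$

**Lemma 12:** *After a regular history through period $L-2$, the remaining idle coordinates vanish. The outcome is off if $\theta<1$, on if $\theta>1$, and a possibly degenerate lottery between the two if $\theta=1$.*

**Proof:** The $F_i$ are Lipschitz, so Lemma 11 applies in period $L$. Let $u$ be the level before period $L$. By (3), $\partial F_1/\partial z=\delta\rho(u-z)$. Since $u<\gamma_z$, agent 1 chooses $z=\max(u,0)$. This is Lipschitz, so Lemma 11 applies in period $L-1$ as well.

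Now let $u$ be the level before period $L-1$. The net utility of agent 2 has slope $-1/\gamma_c+O(\delta)<0$ in $c$ where $u+c<0$, and slope $1-1/\gamma_c+O(\delta)>0$ where $u+c>0$. Only the endpoints can be optimal. If $u\le0$, the optimum is off and $\theta<1$. If $u>0$, the endpoints give the outcomes off and on, and $\theta$ compares them. □

In particular, $V_2=\max(F_2^{\rm on},F_2^{\rm off})$ has no jump at the switch.

Since $\theta\approx u$, the implicit function theorem solves $\theta=1$ for any one coordinate, disregarding its bounds. The solution is a smooth function of the other coordinates and is $\approx$ the solution of $u=1$.

## 3 CONSTRUCTION OF THE STATES

It suffices to work in the last $L$ periods. Indeed, if feasible decisions are fixed in all earlier periods, the map from the initial state to the state $s$ is an affine bijection, and an equilibrium induces an equilibrium in the subgame from $s$.

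### 3.1 Pure Strategies

**Proof of Theorem 8(a):** Take $L=3$ and $u_0=2$. In period 1, agent 1 has an active coordinate $y$ and agent 2 has an active coordinate $b$. Put

$$\ell_1=y-2\bar c,\qquad \ell_2=z-\bar c-\bar b/2,\qquad \ell_i=0\quad(i\ge3).$$

Lemma 7(ii) provides a state $s$ with this normal form. Suppose that it has a pure SPE. The first-period idle coordinates change the level by at most $0.01$, and we hold them fixed in the deviations below.

The net utility of agent 2 decreases in $b$ while the switch is off and increases while it is on. Hence $b$ is an endpoint.

If $b=-\gamma_b$, the switch is off for every $y$, so agent 1 chooses $y=0$. Agent 2 receives $O(\delta)$, but would receive more than $0.4$ from $b=0$.

If $b=0$, agent 1 receives at most $-2+O(\delta)$ when the switch is on, and can obtain $-1.1+O(\delta)$ from $y=-1.1$. The switch is therefore off. Agent 2 receives $-1/2+O(\delta)$, but would receive $O(\delta)$ from $b=-\gamma_b$. Thus there is no pure SPE from $s$.

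To finish, we use a limit argument of the kind in Harris (1985). If (a) failed for $\tau=3$, there would be pure $\varepsilon_k$-SPEs $\sigma^k$ from states $s^k\to s$, with $\varepsilon_k\to0$. For a history $h$, let $\mathcal P(h)$ be the set of subsequential limits of complete plays generated by $\sigma^k$ after histories $h^k\to h$. This set is nonempty by compactness.

Let $p\in\mathcal P(h)$ have next decision vector $x$. Then $p\in\mathcal P(h,x)$. Given a deviation $x_i'$, apply it to the approximating plays and pass to a further subsequence. This gives $p'\in\mathcal P(h,x_i',x_{-i})$ with $U_i(p')\le U_i(p)$ at $s$.

Now assign plays to histories by forward induction. Keep the current play while it is followed, switch to such a $p'$ after a unilateral deviation, and choose any member of $\mathcal P$ otherwise. No one-period deviation is profitable. The horizon is finite, so this is a pure SPE from $s$, a contradiction. □

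### 3.2 Feedback Strategies

**Proof of Theorem 8(b):** Take $L=4$ and $u_0=2$. Agent 2 chooses $b$ in period 1, and agent 1 chooses $y$ in period 2. The idle coordinates of agent 2 are low and all others are high. By Lemma 7(i) we may take

$$\ell_1=2\bar c-\bar y,\qquad \ell_2=b-2\bar y+z-\bar c,\qquad \ell_i=\bar c\quad(i\ge3).$$

Suppose that a feedback equilibrium exists. At the switch, agent 2 has no jump and the other agents have positive jumps. By Lemma 11 the period-2 idle coordinates vanish.

Let $w$ be a regular first-period history with level $u$. Put $\theta_0(w)=\theta(w,0)$, and let $\hat y\approx1-u$ solve $\theta(w,\hat y)=1$. On each side of the switch, the net utility of agent 1 strictly decreases in $y$.

**Case 1: $\theta_0<1$.** The switch is off for every $y$, and agent 1 chooses $y=-\gamma_y$.

**Case 2: $\theta_0>1$.** Decisions $y<\hat y$ yield at most $O(\delta)$. Decisions $y>\hat y$ have the unattained supremum $F_1^{\rm on}(w,\hat y)\ge1-O(\delta)$. A maximizer must exist. Hence agent 1 chooses $\hat y$, and the switch is then on with probability one.

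**Case 3: $\theta_0=1$.** Here $\hat y=0$, and we use the feedback property. Let $s$ be the state after $w$, and let $d$ be the change in the next state caused by a unit increase in $y$. From the period-2 state $s+A^{-1}d$, a decision $y$ leads to the same next state as $y+1$ would from $s$. The subgame from that state is therefore the subgame after $w$ with two changes. The range of $y$ becomes $[1-\gamma_y,1]$, and an affine function of the period-2 decisions of agent 1 is added to $g_1$.

These changes do not affect $\theta$ or the level bound $3.01$. We choose $\delta$ and $P$ so that Lemmas 9, 11, and 12 apply to the shifted problem as well. In that problem, decisions $y>\hat y=0$ are available. The argument of Case 2 shows that the switch is on with probability one at the state reached by $y=0$. Feedback strategies prescribe the same continuation when that state is reached from $s$. Hence agent 1 again chooses $\hat y$, and the switch is on.

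Across $\theta_0=1$, the jumps are now $\approx1$ for agent 1, $\approx-2$ for agent 2, and $\approx1$ for the others. All are favorable, so the first-period idle coordinates vanish.

Let $b^*\approx-1$ solve $\theta_0=1$. For $b<b^*$, the function $V_2\approx b$ is strictly increasing, with supremum $\approx-1$. For $b\ge b^*$, we have $\bar y\ge0.98$ and $z\approx\bar c=1$, so $V_2<-1.9$. Agent 2 has no maximizing decision, a contradiction. □

### 3.3 Mixed, History-Dependent Strategies

The last construction drives agent 3 to a point at which the continuation changes from one plan to another. Equilibrium would require a lottery between the two plans. Every such lottery that the later movers can produce also gives positive probability to a third plan, which agent 3 prefers to avoid by an arbitrarily small move.

**Proof of Theorem 8(c):** Take $L=5$ and $u_0=3$. In period 1, agent 3 chooses $a$ and agent 2 chooses $b$. Agent 2 chooses $e$ in period 2, and agent 1 chooses $y$ in period 3. The idle coordinates of agent 1 are low and all others are high. By Lemma 7(i) we may take

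$$\begin{aligned}
\ell_1&=y-\bar c, &\qquad \ell_2&=z-\bar c+(e+2y)/10-\bar b/2,\\
\ell_3&=a+2e+3y-3z+\kappa\bar c, & \ell_i&=e+\bar c\quad(i\ge4).
\end{aligned}$$

Recall that $\delta_3=\omega$. The number $\kappa\in[3.9,4.1]$ is specified in Step 4. Suppose that an SPE exists.

**Step 1: Period 3.** At the switch, $z\approx1$ in the outcome on. The jumps are $\approx-1$ for agent 1, zero for agent 2, $\kappa-3+O(\omega)>0$ for agent 3, and $\approx1$ for the others. By Lemma 11 the period-3 idle coordinates vanish.

Let $w$ be a regular history through period 2, with level $u$. Put $\theta_0(w)=\theta(w,0)$, and let $\hat y\approx1-u$ solve $\theta(w,\hat y)=1$. Define three plans:

$$N:\ y=0,\text{ off};\qquad D:\ y=\hat y,\text{ off};\qquad T:\ y=0,\text{ on}.$$

Their net utilities $F_i^N,F_i^D,F_i^T$ are smooth functions of $w$. Put

$$\psi=2+F_1^T-F_1^D\approx u.$$

On each side of the switch, the net utility of agent 1 strictly increases in $y$. If $\theta_0<1$, the outcome is therefore $N$.

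Suppose that $\theta_0\ge1$. Decisions $y<\hat y$ have the unattained supremum $F_1^D$. The decision $\hat y$ yields at most $F_1^D$, with equality only if the switch is then off with probability one. Among decisions $y>\hat y$, if there are any, the best is $y=0$, which yields $F_1^T$.

Since a maximizer exists, the outcome is

$$N\text{ if }\theta_0\le1,\qquad D\text{ if }\theta_0\ge1\text{ and }\psi<2,\qquad T\text{ if }\psi>2.\tag{5}$$

If $\psi=2$, it is a lottery between $D$ and $T$. The plans $N$ and $D$ coincide on $\theta_0=1$.

**Step 2: Period 2.** On $\psi=2$ we have $\hat y\approx-1$, and $z\approx2$ under $T$. The jumps from $D$ to $T$ are zero for agent 1, $\approx1.2$ for agent 2, $\kappa-3+O(\omega)>0$ for agent 3, and $\approx1$ for the others. The period-2 idle coordinates therefore vanish.

Now let $w$ be a regular first-period history, with level $u$. Let $\theta_1(w)$ and $\psi_1(w)$ be the values of $\theta_0$ and $\psi$ at $e=0$. Let $\hat e\approx1-u$ solve $\theta_0(w,\hat e)=1$. From here on, $N$, $D$, and $T$ denote the plans above preceded by $e=0$. Define a fourth plan

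$$H:\ e=\hat e,\ y=0,\text{ off}.$$

As $e$ passes through the three regions of (5), the net utility of agent 2 has slopes $\approx0.1$, $\approx-0.1$, and $\approx1.1$. It is at most $O(\delta)$ in the first two regions and exceeds $0.8$ in the third. The outcome is therefore

$$N\text{ if }\theta_1\le1,\qquad H\text{ if }\theta_1\ge1\text{ and }\psi_1<2,\qquad T\text{ if }\psi_1>2.\tag{6}$$

The plans $N$ and $H$ coincide on $\theta_1=1$. If $\psi_1=2$, agent 2 chooses only $\hat e$ or $0$, and the outcome is a lottery over the plans in Table I.

**Table I** Values of $\ell_i$ on $\psi_1=2$, up to $O(\delta)$, omitting the terms in $a$ and $b$

| Plan | Agent 1 | Agent 2 | Agent 3 | Others |
|---|---|---|---|---|
| $H$ | $0$ | $-0.1$ | $-2$ | $-1$ |
| $D$ | $-1$ | $-0.2$ | $-3$ | $0$ |
| $T$ | $-1$ | $1$ | $\kappa-6$ | $1$ |

This lottery has the following property:

$$\text{If }D\text{ has probability zero, the outcome is surely }H\text{ or surely }T.\tag{7}$$

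Indeed, if $T$ has positive probability and $D$ does not, then $e=0$ is followed by $T$ with probability one. Agent 2 then strictly prefers $e=0$ to $\hat e$.

**Step 3: Agent 2 in period 1.** For $i\ne3$, the value $V_i$ on $\psi_1=2$ lies between $F_i^H$ and $F_i^T$. For agent 1 this holds because $F_1^D=F_1^T$ there. For agent 2 it holds because that agent can secure $H$, and $T$ is its best plan. For $i\ge4$ it follows from Table I. The table also shows that these agents' jumps are favorable, so their first-period idle coordinates vanish.

Let $\iota\le0$ be the vector of first-period idle coordinates of agent 3. The level after period 1 is at most $3+b$.

We claim that only $b=-\gamma_b$ and $b=0$ can be optimal. For $b\le-3$, the outcome is $N$ and $V_2$ strictly decreases in $b$. Its value at $-\gamma_b$ is $O(\delta)$.

Suppose that some $b\in(-3,0)$ is optimal, and let $p$ be the resulting probability that $\psi_1\ge2$. Since $\bar b\ge0.97$, the expected net utility is at most $2p-0.485+O(\delta)$. Hence $p\ge0.24$. Raise $b$ to zero. On the event $\psi_1\ge2$, the value $V_2$ rises by at least $0.99|b|$. Otherwise it falls by at most $0.11|b|$, since its slopes are at least $-0.11$ and its jump is positive. The expected change is positive, which proves the claim.

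Let $\mu$ be the probability that $b=0$.

**Step 4: Agent 3 in period 1.** First put $\iota=0$. If $b=-\gamma_b$, the outcome is $N$. The net utility $f_0(a)$ of agent 3 is then strictly concave, with slope $1+O(\omega)$.

If $b=0$, let $a_1\approx-2$ solve $\theta_1=1$, and let $a^*\approx-1$ solve $\psi_1=2$. Choose $\kappa$ so that

$$F_3^H=F_3^T\quad\text{at }(a,b,\iota)=(a^*,0,0).\tag{8}$$

The quantities $a^*$ and $\hat e$ depend only on $F_1$ and $F_2$. Thus (8) is a linear equation in $\kappa$ that does not involve $P$ or the SPE. By Table I, its solution is $4+O(\omega)$, as required.

At $b=0$, define $f_1(a)$ to be $F_3^N$ for $a\le a_1$, $F_3^H$ for $a_1\le a\le a^*$, and $F_3^T$ for $a\ge a^*$. By (8), $f_1$ is continuous. Its three slopes are $1$, $-1$, and $-2$, up to $O(\omega)$.

The first and third pieces are restrictions of $\ell_3+\omega g_3$ to lines on which $a$ varies. Their second derivatives are therefore at most $-C\omega$ for some $C>0$. The middle piece is $\approx$ such a restriction, so it is also strictly concave when $\delta$ is small relative to $\omega$. Consequently, $f_1$ is strictly concave and is maximized at $a_1$. The function

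$$f=\mu f_1+(1-\mu)f_0$$

has a unique maximizer $\hat a$.

For $a\ne a^*$, the decision $(a,\iota=0)$ gives agent 3 the expected net utility $f(a)$. At $a^*$ it gives

$$f(a^*)-\mu\pi\,(F_3^H-F_3^D).\tag{9}$$

Here $\pi$ is the probability of $D$ after $(a^*,0,0)$, and $F_3^H-F_3^D=1+O(\omega)>0$.

It remains to exclude $\iota\neq0$. We claim that, at $b=0$,

$$V_3\le f_1(a)+\Lambda\|\iota\|_1,$$

with $\Lambda$ independent of $P$. If $(a,\iota)$ and $(a,0)$ lie strictly on the same side of $\psi_1=2$, this follows from (6) and Lipschitz continuity. Otherwise $|a-a^*|=O(\|\iota\|_1)$, and $V_3\le\max(F_3^H,F_3^T)$ because $D$ is worse than $H$. By (8), both of these values and $f_1(a)$ are within $O(\|\iota\|_1)$ of $f_1(a^*)$. This proves the claim. The corresponding bound with $f_0$ at $b=-\gamma_b$ is immediate.

Including the penalty, $(a,\iota)$ therefore yields at most $f(a)-(P-\Lambda)\|\iota\|_1$. For $P>\Lambda$, the supremum available to agent 3 is $f(\hat a)$, and only $(\hat a,0)$ can attain it. A maximizer must exist, so agent 3 chooses $(\hat a,0)$ with probability one. Moreover, by (9),

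$$\hat a=a^*\quad\text{implies}\quad\mu\pi=0.\tag{10}$$

**Step 5: Contradiction.** If $\mu=0$, then $\hat a=0$ because $f_0$ is increasing. The decision $b=0$ would lead to $T$ and give agent 2 a net utility $\approx3/2$, instead of $O(\delta)$. Hence $\mu>0$, and $b=0$ is optimal.

By (6), (7), and (10), the outcome after $a=\hat a$ and $b=0$ is one of $N$, $H$, $T$ with certainty. Under $N$ or $H$, agent 2 receives at most $-1/2+O(\delta)$, so $b=0$ would not be optimal. The outcome is therefore $T$, and agent 2 receives at least $1/2-O(\delta)$. Hence $\mu=1$. But then $\hat a=a_1$, and the outcome is $N$. This contradiction shows that there is no SPE from the constructed state $s$.

Finally, let $\tau\ge n+5$. The states reachable after $\tau-5$ periods form a set $A^{\tau-5}s_1+K$, where $K$ has nonempty interior by Assumption 5. Thus $s$ is reachable from every $s_1$ in the open set $A^{5-\tau}(s-\operatorname{int}K)$. None of these initial states has an SPE. □

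This completes the proof of Theorem 8.

### 3.4 Discussion of the Results

In the dimensions covered by Theorem 8, no condition that holds on a nonempty open set of matrices can guarantee an equilibrium at all states. This includes weak coupling, diagonal dominance, and strong monotonicity of the one-period game. It also includes uniqueness of the last-period equilibrium, which is assumed in the facet method of Macal and Hurter (1992). A positive theory must restrict the states, impose nongeneric structure, or change the equilibrium concept.

The theorem does not assert failure from every initial state, and that assertion would be false. Fix $s_1$, and suppose that zero is interior to each box. As the matrices $R_i$ are scaled up, the Riccati gains tend to zero, while the reachable states remain bounded. The unconstrained equilibrium strategies are eventually feasible after every history, and they then form an SPE.

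The states constructed here may be large relative to the boxes. Only this ratio matters, since multiplying the state and all boxes by one positive number multiplies all utilities by its square. For sufficiently small boxes, the failures occur in any prescribed neighborhood of the origin.

## 4 SUMMARY AND CONCLUSIONS

Bounds on the decisions turn generic existence of feedback equilibria into generic nonexistence. With three or more agents, they also create states at which neither randomization nor memory yields an SPE. These conclusions rest on the following assumptions:

1) The dynamics are deterministic, and there is no public randomization.
2) Every scalar decision has a finite upper and lower bound.
3) The horizon and the state dimension satisfy the bounds in Theorem 8. For scalar decisions, parts (a) and (b) need $n\ge7$ and $n\ge11$ with two agents, and part (c) needs $n\ge23$ with three.
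4) Each agent optimizes globally. Local equilibria are not addressed.

We have not proved part (c) for two agents. Its proof uses a third agent whose utility is lowered by the plan that connects two other equilibrium continuations. The smallest state dimensions for which the theorem holds also remain to be determined, as does the case of one-sided bounds.
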